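\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Perfect Privacy and Its Price in Cooperative Control of Redundant Multi-Channel Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent that helps to stabilize a shared plant must know its own input, and that input can betray the actuators of the other agents even if every message is protected. This paper determines what it costs to close this leak in noise-free multi-channel linear systems. Suppose that the total input and output subspaces are public, every channel is a sufficiently small part of the whole, and the network is $(t+1)$-connected. Then random gains, drawn once, stabilize the plant with one communication round per sample and reveal nothing about the other agents' matrices to any $t$ colluding honest-but-curious agents over the infinite horizon. For a finite family of possible models, the agents draw these gains themselves, using real-valued messages. Conversely, if the initial state excites an unstable mode and any one actuator may be secretly switched off, every perfectly private stabilizing strategy has infinite expected control effort, even with a trusted authority. For the full family of such redundant systems with a strictly unstable excited mode and enough agents, total variation leakage $\eps$ to one adversary has optimal worst-case quadratic cost of exact order $1/\eps$, and collusion strictly increases the exponent.
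\end{abstract}

\begin{IEEEkeywords}
Cooperative control, Perfect privacy, Self-organization, Fundamental limits, Multi-channel system
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
In cooperative manipulation and in shared infrastructure, several agents act on one plant through their own channels. They may belong to different owners who do not want to disclose what their equipment can do, or whether it is working. Privacy mechanisms usually protect the messages that the agents exchange. However, an agent also observes its own control input. If the working actuators share a load equally, each of them can count the others, whatever encryption is used. This paper asks whether cooperation is possible without any such disclosure, and at what cost.

\subsection{Related Works}
Decentralized stabilization of multi-channel systems is limited by fixed modes \cite{wang73}. Communication removes this obstruction, and Kim et al.\ \cite{kim} showed that it also lets the agents design their gains without a central authority. More recently, Zhao et al.\ \cite{zhao} avoided the exchange of inputs and gains by means of unknown-input observers. Their analysis concerns stability and does not bound what can be inferred from the exchanged estimates.

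The starting point of this paper is the work of Duan et al.\ \cite{duan}. They asked for a self-organized controller that keeps the matrices and signals of each channel private, and for the cost of this privacy. Their mechanism uses state decomposition \cite{wang19}, and its cost is counted in additional fusion rounds. Its privacy argument is that an adversary has more unknowns than equations. This does not exclude partial disclosure: the first message of agent $i$ in \cite[Algorithm~1]{duan} is a positive multiple of $B^i(B^i)^\top$, which reveals the range of the input matrix $B^i$. Related problems have been treated with homomorphic encryption for observation models \cite{ni}, and with differential privacy for cost weights \cite{ma} and for linear-quadratic games \cite{chiu}. These works analyze particular mechanisms.

Secure multiparty computation \cite{bgw,abt} hides everything except what the outputs reveal. In control the outputs include the local inputs, so it does not settle the problem. That one's own allocation can leak information is known in mechanism design \cite{kannan}.

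The closest mathematical precedent is the discovery that the marginal laws of random variables without a mean need not determine their constant sum \cite{chenshepp}. Puccetti et al.\ \cite{prww} proved that $N$ standard Cauchy variables can add up to a constant $a$ exactly when $|a|\le N\log(N-1)/\pi$. It follows that any number $N\ge3$ of identical scalar actuators can share a unit load so that each share has one fixed Cauchy law. In that setting the coefficients are known scalars and only single marginals are matched. Here the coefficients are matrices, they are themselves the secret, and the joint laws seen by coalitions must be matched.

\subsection{Motivations}
The works above leave two questions open: 1) can agents stabilize a common plant while learning nothing about each other's channels, from either the network or the plant; 2) which cost of privacy belongs to the problem, so that no mechanism can avoid it.

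\subsection{Contributions}
This paper answers both questions for noise-free plants with redundant channels and public total input and output subspaces.
\begin{enumerate}
\item Perfect privacy against any fixed number $t$ of colluding agents is attainable when every channel is sufficiently small ({\bf Theorem~\ref{thm1}}). For one adversary and scalar channels from a compact family, it suffices that any two channels can be removed without loss of rank ({\bf Theorem~\ref{thm2}}). On a $(t+1)$-connected network the controller needs one round per sample, and for finite model families it is designed without any trusted party ({\bf Theorem~\ref{thm3}}).
\item When actuators may be secretly switched off and an unstable mode is excited, every strategy pays for privacy in control effort. Perfect privacy forces an infinite mean ({\bf Theorem~\ref{thm4}}). These lower bounds need neither small channels nor public subspaces.
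\item For the small-channel family with enough agents and a strictly unstable excited mode, the bounds match for one adversary: the optimal LQR cost at leakage $\eps$ is of order $1/\eps$. With collusion the exponent is strictly larger than one, but it approaches one as the channels become small ({\bf Theorem~\ref{thm5}}).
\end{enumerate}
The main tool is Lemma~\ref{lem1}. It turns approximately private solutions of a secret linear equation into perfectly private ones, while keeping the equation exact.

\subsection{Organization and Notations}
Section~\ref{sec2} formulates the problem, Section~\ref{sec3} states the results, Section~\ref{sec4} applies them to a transportation task, and Section~\ref{sec5} concludes. Proofs are in the appendices.

{\it Notations}: For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\ell^*$ is the conjugate transpose of $\ell$. The $j$-th unit vector is $\mathbf e_j$. For a signed measure $\mu$, $|\mu|$ is its variation measure and $\|\mu\|$ is the mass of $|\mu|$. The total variation distance of two laws $\mu,\mu'$ is $\frac12\|\mu-\mu'\|$. Convolution is denoted by $*$, and $\Delta_x$ is the point mass at $x$. We set $1/0=\infty$.

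\section{Preliminaries and Problem Formulation}\label{sec2}

\subsection{System Model}
As in \cite{duan}, the plant is
\begin{align}\label{plant}
s_{k+1}=As_k+\sum_{i=1}^N B^iu_k^i,\qquad y_k^i=C^is_k,
\end{align}
where $s_k\in\R^n$, and agent $i\in\cV=\{1,\ldots,N\}$ applies $u_k^i\in\R^{r_i}$ and measures $y_k^i\in\R^{m_i}$. The pair $\theta^i=(B^i,C^i)$ is private. The matrix $A$, the undirected communication graph $\mathcal G$, and a set $\Theta$ containing $\theta=(\theta^1,\ldots,\theta^N)$ are public. A message consists of real numbers and is seen only at the two ends of its link. The integer $t\ge1$ bounds the size of a coalition. The next two assumptions are used for the design, but not for the lower bounds.

\begin{assumption}\label{as1}
There are public matrices $B_0\in\R^{n\times d}$ and $C_0\in\R^{d'\times n}$, with $(A,B_0)$ stabilizable and $(C_0,A)$ detectable, such that $\Theta$ consists of the systems
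\[
B^i=B_0b^i,\qquad C^i=(c^i)^\top C_0,
\]
where $b=(b^i)_{i\in\cV}$ and $c=(c^i)_{i\in\cV}$ range over nonempty public sets $\fB$ and $\fC$.
\end{assumption}

\begin{assumption}\label{as2}
$N\ge t^2+t+1$, and $\mathcal G$ remains connected after the removal of any $t$ or fewer nodes.
\end{assumption}

\begin{remark}
The choice $B_0=C_0=I_n$ is allowed. Some public input subspace is unavoidable in general. An agent with $C^i=I_n$ sees $s_{k+1}-As_k$. To reveal nothing, this vector must lie almost surely in the input range of every system that the agent considers possible.
\end{remark}

\subsection{Problem of Interest}
A \emph{strategy} is any causal, possibly randomized, rule that generates messages and inputs. It may use a trusted authority that knows $\theta$ and $s_0$. If it uses none, it is \emph{self-organized}. It is \emph{stabilizing} if $s_k\to0$ in probability for all $\theta\in\Theta$ and all $s_0$.

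A \emph{coalition} is a set $T\subset\cV$ of at most $t$ agents that follow the strategy and pool their knowledge. Its \emph{view} consists of its members' matrices, random draws, received messages, inputs and outputs, over all time.

\begin{definition}\label{def1}
A strategy is \emph{$(t,\eps)$-private} if, for every $s_0$, every coalition $T$, and all $\theta,\theta'\in\Theta$ that agree on $T$, the laws of the view of $T$ under $\theta$ and $\theta'$ are within total variation distance $\eps$. The case $\eps=0$ is called \emph{perfect privacy}.
\end{definition}

Under perfect privacy, a coalition could generate its entire view from its own matrices and $s_0$, without access to the matrices or signals of anyone else. As in \cite{duan}, the plant state is not a secret. Performance is measured by the total effort and the LQR index,
\[
\cE=\sum_{k\ge0}\sum_{i\in\cV}\|u_k^i\|,\quad
J=\sum_{k\ge0}\Big(\|s_k\|^2+\sum_{i\in\cV}\|u_k^i\|^2\Big).
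\]
The problem is to construct private stabilizing strategies and to determine how large $\cE$ and $J$ must be.

\section{Main Results}\label{sec3}

\subsection{Privacy-Preserving Gain Design}
The design rests on a random right inverse of $[b^1,\ldots,b^N]$, any $t$ blocks of which say nothing about the other channels.

\begin{definition}\label{def2}
A \emph{$(t,\eps)$-private allocation} for $\fB$ assigns to each $b\in\fB$ a joint law of matrices $U^i\in\R^{r_i\times d}$, $i\in\cV$, such that
\begin{align}\label{alloc}
\textstyle\sum_{i\in\cV}b^iU^i=I_d\quad\text{almost surely},
\end{align}
and the laws of $(U^i)_{i\in T}$ under $b$ and $b'$ are within distance $\eps$ whenever $b$ and $b'$ agree on a coalition $T$.
\end{definition}

Let $U$ be the matrix obtained by stacking the $U^i$. With $G=\sum_ib^i(b^i)^\top$, define the \emph{small-channel family}
\[
\fD_d(\delta,\bar g)=\big\{b:\ \max_i\|b^i\|^2\le\delta,\ \ I_d\le G\le\bar gI_d\big\}.
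\]
Within it, the directions, ranks and strengths of the channels are all secret. So are $G$ and the set of agents with $b^i=0$.

\begin{theorem}\label{thm1}
Let $t,d\ge1$, and let either $\alpha\in(0,1)$ or $\alpha=t=1$. There are $\bar\delta\in(0,1)$ and $\kappa_0$, depending only on $(t,d,\alpha)$, with the following property. For all $N$, $\bar g\ge1$, $\delta\le\bar\delta$ and $\eps\in[0,1)$, the family $\fD_d(\delta,\bar g)$ has a $(t,\eps)$-private allocation satisfying, for all $R>0$,
\begin{align}\label{tail}
\PP\big(\|U\|>\sqrt{\bar g}R\big)\le\kappa_0R^{-\alpha},\quad
\|U\|\le\kappa_0\sqrt{\bar g}\,\eps^{-1/\alpha}.
\end{align}
\end{theorem}

Theorem~\ref{thm1} is proved in Appendix~\ref{app1}. The threshold $\bar\delta$ obtained there is very small and has not been optimized. For one adversary and scalar channels, a rank condition can replace it.

\begin{theorem}\label{thm2}
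Let $r_i=1$ for all $i$, let $\fB$ be compact, and suppose that any $N-2$ of the vectors $b^1,\ldots,b^N$ span $\R^d$, for every $b\in\fB$. Then $\fB$ has a $(1,0)$-private allocation.
\end{theorem}

Theorem~\ref{thm2} is proved in Appendix~\ref{app2}. Section~\ref{sec4} shows that $N-2$ cannot be replaced by $N-1$. Both theorems apply equally to $\fC$, where they give matrices $V^i$ with $\sum_ic^iV^i=I_{d'}$.

\subsection{Self-Organized State Estimator and Controller Design}
Suppose that agent $i$ holds $U^i$ and $V^i$. Since $\sum_i(V^i)^\top y_k^i=C_0s_k$, the only online task is a summation. It is done with canceling pads, as in \cite{chaum}. The map
\[
\iota(x)=(x,\sqrt2x)\bmod 1
\]
is an injective homomorphism from $\R^{d'}$ into the compact group $\mathbb K=(\R/\mathbb Z)^{2d'}$. In round $k$, agent $i$ sends a fresh uniform pad $p_k^{ij}\in\mathbb K$ to each neighbor $j\in\mathcal N_i$, and forms
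\begin{align}\label{mask}
\zeta_k^i=\iota\big((V^i)^\top y_k^i\big)+\textstyle\sum_{j\in\mathcal N_i}(p_k^{ij}-p_k^{ji}).
\end{align}
These values are relayed during rounds $k+1,\ldots,k+D$, where $D$ is the diameter of $\mathcal G$. Their sum is $\iota(C_0s_k)$. Hence at time $k$ every agent knows $C_0s_l$ for all $l<k-D$.

Fix public $K$ and $L$ such that $A+B_0K$ and $A-LC_0$ are Schur stable. Set $\hat s_0=0$ and $v_k=0$ for $k<D$. Every agent runs
\begin{align}\label{ctrl}
\begin{split}
\hat s_{l+1}&=A\hat s_l+B_0v_l+L(C_0s_l-C_0\hat s_l),\\
z_k&=A^D\hat s_{k-D}+\textstyle\sum_{l=1}^DA^{l-1}B_0v_{k-l},\\
v_k&=Kz_k,\quad k\ge D,
\end{split}
\end{align}
and applies $u_k^i=U^iv_k$. Algorithm~\ref{alg} summarizes the strategy.

\begin{algorithm}[t]
\caption{Private Control Strategy for Agent $i$}\label{alg}
{\bf Gains predesign (once):}
\begin{algorithmic}[1]
\State obtain $U^i$ and $V^i$ from independent draws of the allocations for $b$ and $c$, either from an authority or, if $\Theta$ is finite, by the protocol of Lemma~\ref{lem4};
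\end{algorithmic}
{\bf Online control at time step $k$:}
\begin{algorithmic}[1]
\State compute $v_k$ by (\ref{ctrl}) and apply $u_k^i=U^iv_k$;
\State send to each neighbor $j$ the pad $p_k^{ij}$ and all masked values held but not yet forwarded;
\State form $\zeta_k^i$ by (\ref{mask}).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm3}
Suppose Assumptions~\ref{as1} and \ref{as2} hold, $\fB$ has a $(t,\eps)$-private allocation, and $\fC$ has a $(t,0)$-private allocation. Then Algorithm~\ref{alg} is $(t,\eps)$-private and uses one communication round per sample. The sequences $s_k$ and $v_k$ decay exponentially and depend neither on $\theta$ nor on the random gains. If $\Theta$ is finite, the predesign can be self-organized in finitely many rounds, with no additional leakage.
\end{theorem}

Theorem~\ref{thm3} is proved in Appendix~\ref{app3}.

\begin{remark}
The large inputs that hide the channels cancel inside the plant, so the state follows the nominal closed loop. A finite $\Theta$ covers parameters specified to any fixed precision, and the bounds (\ref{tail}) do not depend on that precision. Theorem~\ref{thm3} is a feasibility result. It assumes exact measurements, actuation and real-valued messages, the online messages grow with $N$, and no efficiency is claimed for the predesign.
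\end{remark}

\subsection{Cost Analysis of Privacy}
The heavy tails in (\ref{tail}) cannot be avoided. Fix $\theta\in\Theta$ and $s_0$, and suppose that
\begin{align}\label{mode}
\ell^*A=\lambda\ell^*,\qquad|\lambda|\ge1,\qquad\ell^*s_0\ne0.
\end{align}
Put $\sigma=\|\ell^*[B^1,\ldots,B^N]\|/|\ell^*s_0|$, which is positive if $\theta$ can be stabilized. For $|\lambda|>1$, put $J_\lambda=(|\lambda|^2-1)/\sigma^2$. This is the least input energy that brings this mode to zero when privacy is ignored. For $I\subset\cV$, let $\theta[I]$ be the system $\theta$ with $B^i$ replaced by zero for all $i\in I$.

\begin{theorem}\label{thm4}
Suppose (\ref{mode}) holds, and consider any stabilizing $(t,\eps)$-private strategy.
\begin{enumerate}
\item[(a)] Let $|\lambda|>1$, and let $\theta[I]$ and $\theta[\cV\setminus I]$ belong to $\Theta$ for some $I$. Then, under one of these two systems or under $\theta$,
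\[
\E J\ge\frac{J_\lambda}{16\,\eps}.
\]
\item[(b)] Let $\theta[\{j\}]\in\Theta$ for all $j$. Then, under $\theta$,
\[
\PP(\sigma\cE>R)\ge\frac1{6N^3R}-\eps,\qquad R\ge1.
\]
\item[(c)] If in (b) also $t\ge2$, then, with $\gamma=1/(13N^3)$,
\[
\PP(\sigma\cE>R)\ge\frac{\gamma}{6N^3R^{1-\gamma}}-\eps,\qquad R\ge1.
\]
\end{enumerate}
If $|\lambda|>1$, then (b) and (c) also hold with $\sqrt{J/J_\lambda}$ in place of $\sigma\cE$.
\end{theorem}

Theorem~\ref{thm4} is proved in Appendix~\ref{app4}. By (a), the factor $1/(16\eps)$ persists however many channels are added. By (b), perfect privacy forces $\E\cE=\infty$. By (c), the exponent $\alpha=1$ in Theorem~\ref{thm1} is impossible for $t\ge2$.

Let $J^\star(\eps)$ be the infimum of $\sup_{\theta\in\Theta}\E J$ over all stabilizing $(t,\eps)$-private strategies, for the given $s_0$.

\begin{theorem}\label{thm5}
Suppose Assumptions~\ref{as1} and \ref{as2} hold, (\ref{mode}) holds with $|\lambda|>1$, and $\fC$ has a $(t,0)$-private allocation. Let $\alpha$ and $\bar\delta$ be as in Theorem~\ref{thm1}, and let $\fB=\fD_d(\delta,\bar g)$ with $0<\delta\le\bar\delta$, $\bar g\ge2$ and $N\ge2d\lceil1/\delta\rceil$.
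\begin{enumerate}
\item[(a)] Perfect privacy is attainable with $\E\cE^p<\infty$ for all $0<p<\alpha$ and all $\theta$. No perfectly private stabilizing strategy has $\E\cE<\infty$ for all $\theta$.
\item[(b)] If $t=\alpha=1$, then for all $\eps\in(0,1)$,
\[
\kappa_1/\eps\le J^\star(\eps)\le\kappa_2/\eps.
\]
\item[(c)] If $t\ge2$, then for all sufficiently small $\eps>0$,
\[
\kappa_3\,\eps^{-1-2\gamma}\le J^\star(\eps)\le\kappa_2\,\eps^{1-2/\alpha}.
\]
\end{enumerate}
The constants are positive and independent of $\eps$. For a fixed diameter $D$, $\kappa_1$ and $\kappa_2$ are also independent of $N$.
\end{theorem}

Theorem~\ref{thm5} is proved in Appendix~\ref{app5}. Its lower bounds use at most $N+3$ elements of $\fB$. The theorem therefore also holds for every finite subfamily containing them. If $\fC$ is finite too, the upper bounds are then attained by self-organized strategies, so an authority would not improve the order of the cost in (b).

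\section{Illustrative Example}\label{sec4}
In the transportation task of \cite{duan}, robot $i$ pushes a planar object of mass $M$ at a private angle $\varphi_i$. With sampling time $T_s$,
\[
A=\begin{bmatrix}I_2&T_sI_2\\0&I_2\end{bmatrix},\quad
B_0=\frac1M\begin{bmatrix}0\\I_2\end{bmatrix},\quad
b^i=\begin{bmatrix}\cos\varphi_i\\ \sin\varphi_i\end{bmatrix}.
\]
Robots 1 and 2 measure the two position coordinates. These sensors are taken to be public.

\begin{proposition}\label{pro1}
(a) Let four robots communicate over an undirected cycle, and let $\Theta$ consist of all angles with $|\sin(\varphi_i-\varphi_j)|\ge1/4$ for $i\ne j$. Then there is a stabilizing $(1,0)$-private strategy with $\cE<\infty$ almost surely. On each finite subfamily it can be self-organized.

(b) For three robots, let $\Theta$ contain a product of three nonempty open intervals of angles, and let the initial velocity be nonzero. Then no stabilizing $(1,0)$-private strategy has $\cE<\infty$ almost surely for all $\theta\in\Theta$.
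\end{proposition}

Proposition~\ref{pro1} is proved in Appendix~\ref{app6}. The angles $\pi/4,\pi/3,\pi/2,3\pi/4$ used in \cite{duan} satisfy the condition in (a). Thus two robots suffice to move the object, while four are needed, and suffice, to do so with finite effort and perfectly hidden angles.

\section{Conclusion}\label{sec5}
For noise-free plants with sufficiently redundant channels and public total subspaces, cooperative stabilization need not disclose anything about the individual channels. One communication round per sample is enough. When actuators may be secretly switched off, a cost in actuation is unavoidable, and its order has been determined for one adversary on the small-channel family. The exact exponent under collusion, the least redundancy needed against coalitions, and the effect of measurement noise remain open.

\appendices

\section{The proof of Theorem \ref{thm1}}\label{app1}
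The proof has three steps. Lemma~\ref{lem1} removes a small leakage completely. Lemma~\ref{lem2} treats $2t+1$ channels whose matrices are close to the identity. A random grouping of the agents then reduces the theorem to that case.

\subsection{From Approximate to Perfect Privacy}
Consider vectors $x=(x^1,\ldots,x^h)$ with $h>t$ blocks. Let $\cT$ be the family of $t$-subsets of $\{1,\ldots,h\}$, and let $m=|\cT|$. The map $\pi_S$ sets the blocks outside $S$ to zero, and it acts on measures by pushforward. Fix a set of matrices $W$ with $\|W\|\le\beta$. An \emph{instance} is a pair $\omega=(W,w)$ with $W$ in this set and $\|w\|\le1$. Its solution set is $H_\omega=\{x:Wx=w\}$.

An \emph{$\eps$-splitting} is a family of laws $P^\omega$ on $H_\omega$ such that $\pi_TP^\omega$ and $\pi_TP^{\omega'}$ are within distance $\eps$ for all $T\in\cT$ and all $\omega,\omega'$. We seek splittings with
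\begin{align}\label{split}
P^\omega(\|x\|>R)\le\kappa R^{-\alpha},\qquad\|x\|\le\kappa\eps^{-1/\alpha}.
\end{align}

On finite alphabets, marginals can be corrected by mixing in extra mass \cite{agm}. Here the extra mass must lie on $H_\omega$, which creates a new error. The next lemma makes each new error smaller than the last, at a larger scale.

\begin{lemma}\label{lem1}
Suppose there are laws $\mu_S$ and $\mu_S^\omega$ for $S\in\cT$, measurable in $w$, and a positive measure $\rho$, all concentrated on $\{\|x\|\le\Lambda\}$, such that for all $S,T\in\cT$ and all $\omega$,
\begin{align}\label{hyp}
\mu_S^\omega(H_\omega)=1,\quad\pi_S\mu_S=\Delta_0,\quad|\pi_T(\mu_S^\omega-\mu_S)|\le\rho.
\end{align}
Let $\Gamma=1+m\Lambda(1+\beta)$ and $\alpha>0$. If $4^{m+1}m\|\rho\|\le\Gamma^{-\alpha}$, then for every $\eps\in[0,1)$ there is an $\eps$-splitting satisfying (\ref{split}), with $\kappa$ depending only on $(m,\Gamma,\alpha)$.
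\end{lemma}

\begin{IEEEproof}
Write $\nu\equiv\nu'$ if $\pi_T\nu=\pi_T\nu'$ for all $T\in\cT$. This relation is preserved by convolution and by dilation. Below, $\cA$ runs over the nonempty subfamilies of $\cT$, $S(\cA)$ is a fixed member of $\cA$, and $\mu_\cA$ is the convolution of the $\mu_S$ with $S\in\cA$.

Two identities are needed. The convolution of all $\Delta_0-\mu_S$, $S\in\cT$, is annihilated by $\pi_T$, because its factor with $S=T$ is. Expanding it gives
\begin{align}\label{id1}
\textstyle\sum_\cA(-1)^{|\cA|}\mu_\cA\equiv-\Delta_0.
\end{align}
The operators $\pi_S$ are commuting idempotents with $\pi_S\pi_T=\pi_{S\cap T}$, so $\pi_T\prod_{S\in\cT}(1-\pi_S)=0$. Hence every finite signed measure $\nu$ satisfies
\begin{align}\label{id2}
\nu\equiv\textstyle\sum_\cA(-1)^{|\cA|+1}\pi_{\cap\cA}\,\nu.
\end{align}

Put $a=\Gamma^{-\alpha}<1$. We construct positive measures $P_1^\omega,P_2^\omega,\ldots$ on $H_\omega$ such that
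\begin{align}\label{inv}
P_1^\omega+\cdots+P_j^\omega\equiv Q_j+e_j^\omega,\qquad|e_j^\omega|\le\bar e_j.
\end{align}
Here $Q_j$ and $\bar e_j$ do not depend on $\omega$, the signed measure $e_j^\omega$ has integral zero, $\|\bar e_j\|\le a^j$, and $\bar e_j$ is concentrated on $\{\|x\|\le\Gamma^j\}$. For $j=0$, take $Q_0=e_0^\omega=0$ and $\bar e_0=\Delta_0$.

Assume (\ref{inv}) for $j$. Let $R_j=(1+\beta)\Gamma^j$, and let $\mathsf D$ be the pushforward by $x\mapsto R_jx$. For $\|x\|\le\Gamma^j$, the vector $w'=(w-Wx)/R_j$ has norm at most one. Let $\mathsf k_\cA^{\omega,x}$ be the law of $x+R_j\sum_{S\in\cA}Y_S$, where the $Y_S$ are independent, $Y_{S(\cA)}$ has law $\mu_{S(\cA)}^{(W,w')}$, and every other $Y_S$ has law $\mu_S^{(W,0)}$. This law is concentrated on $H_\omega$, within radius $\Gamma^j+m\Lambda R_j=\Gamma^{j+1}$. Define
\[
P_{j+1}^\omega=\sum_\cA\int\mathsf k_\cA^{\omega,x}\,\big(\bar e_j+(-1)^{|\cA|}e_j^\omega\big)(dx).
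\]
This measure is positive. Its mass is $(2^m-1)\|\bar e_j\|$, which does not depend on $\omega$.

Let $\tilde P^\omega$ be the same expression with $\Delta_x*\mathsf D\mu_\cA$ in place of $\mathsf k_\cA^{\omega,x}$. By (\ref{id1}),
\[
\tilde P^\omega\equiv\bar e_j*\textstyle\sum_\cA\mathsf D\mu_\cA-e_j^\omega.
\]
The second term cancels the old error. Adding the first term to $Q_j$ defines $Q_{j+1}$. What remains is $\nu^\omega=P_{j+1}^\omega-\tilde P^\omega$, which has integral zero.

Let $\rho_{\cA,T}$ be the convolution of the measures $\pi_T\mu_S+\rho$, $S\in\cA$, minus $\pi_T\mu_\cA$. It is positive. Since $m\|\rho\|\le1$, its mass is at most $(1+\|\rho\|)^m-1\le2m\|\rho\|$. Expanding the convolution in $\mathsf k_\cA^{\omega,x}$ around $\mu_\cA$ and using (\ref{hyp}) gives
\[
|\pi_T\nu^\omega|\le\bar\nu_T\triangleq2\textstyle\sum_\cA(\pi_T\bar e_j)*\mathsf D\rho_{\cA,T}.
\]
The measure $\bar\nu_T$ has mass at most $2^{m+2}m\|\rho\|a^j$ and is concentrated within radius $\Gamma^{j+1}$. Now set
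\begin{align*}
e_{j+1}^\omega&=\textstyle\sum_\cA(-1)^{|\cA|+1}\pi_{\cap\cA}\,\nu^\omega,\\
\bar e_{j+1}&=\textstyle\sum_\cA\pi_{\cap\cA}\,\bar\nu_{S(\cA)}.
\end{align*}
By (\ref{id2}), $e_{j+1}^\omega\equiv\nu^\omega$. Since $\pi_{\cap\cA}=\pi_{\cap\cA}\pi_{S(\cA)}$, we have $|e_{j+1}^\omega|\le\bar e_{j+1}$. Also $\|\bar e_{j+1}\|\le4^{m+1}m\|\rho\|a^j\le a^{j+1}$. This completes the induction.

For $\eps=0$, let $P^\omega$ be the normalized sum of all $P_j^\omega$. For $\eps>0$, stop the sum at the least $j$ with $a^j\le\eps$, for which $\Gamma^j\le\Gamma\eps^{-1/\alpha}$. In both cases the normalizing mass is finite, independent of $\omega$, and at least $\|P_1^\omega\|\ge1$. Hence (\ref{inv}) shows that $P^\omega$ is an $\eps$-splitting. Finally, $P^\omega(\|x\|>\Gamma^l)\le2^ma^l/(1-a)$ for every integer $l\ge0$, which gives (\ref{split}).
\end{IEEEproof}

\subsection{Channels Close to the Identity}

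\begin{lemma}\label{lem2}
Let $(t,d,\alpha)$ be as in Theorem~\ref{thm1}, and let $h=2t+1$. There are $\eta\in(0,\frac12]$ and $\kappa$ such that the set of matrices $W=[W_1,\ldots,W_h]$ with $\|W_l-I_d\|\le\eta$ for all $l$ has an $\eps$-splitting satisfying (\ref{split}), for every $\eps\in[0,1)$.
\end{lemma}

\begin{IEEEproof}
All implied constants depend only on $t$ and $d$.

\emph{Case $\alpha<1$.} Fix $S\in\cT$. Let $(Y_l)_{l\notin S}$ have a smooth density on the subspace $\{\sum_{l\notin S}Y_l=0\}$, supported in the unit ball. Put $x^l=0$ for $l\in S$. For $l\notin S$, put $x^l=Y_l/\eta$ to define $\mu_S$, and put
\[
x^l=\eta^{-1}W_l^{-1}\big(Y_l+\eta w/(t+1)\big)
\]
to define $\mu_S^\omega$. The first two conditions in (\ref{hyp}) hold, and $\|x\|\le\Lambda=4/\eta$.

Let $T\in\cT$ and $I=T\setminus S$. If $I$ is empty, both $T$-marginals equal $\Delta_0$. Otherwise $I$ is a proper subset of the $t+1$ indices outside $S$, so $(Y_l)_{l\in I}$ has a smooth compactly supported density $f$ on $\R^{d|I|}$. Under $\mu_S^\omega$, the density of $(\eta x^l)_{l\in I}$ at $z$ is
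\[
f\big((W_lz_l-\eta w/(t+1))_{l\in I}\big)\textstyle\prod_{l\in I}|\det W_l|.
\]
This function and $f(z)$ both vanish for $\|z\|>4$, and they differ by $O(\eta)$, uniformly in $z$ and $\omega$. Take $O(\eta)$ times Lebesgue measure on this ball, push it forward by $z\mapsto z/\eta$, and sum over the finitely many $I$. The result is a measure $\rho$ satisfying (\ref{hyp}), with $\|\rho\|=O(\eta)$. Since $\Gamma=O(1/\eta)$ and $\alpha<1$, Lemma~\ref{lem1} applies for small $\eta$.

\emph{Case $\alpha=t=1$.} We perturb a Cauchy characteristic function, in the spirit of \cite{marcus}. Let $\mathcal X=\{y\in(\R^d)^3:y_1+y_2+y_3=0\}$, which has dimension $q=2d$, and put $\varsigma=\sqrt{2/3}$. Choose a smooth function $\phi$ with $\phi=0$ on $[0,\frac13]$ and $\phi(\frac23)=1$. Define $g(0)=0$ and, for $\xi\in\mathcal X\setminus\{0\}$,
\begin{align*}
g(\xi)=\sum_{l=1}^3\phi\Big(\frac{\|\xi_l\|^2}{\|\xi\|^2}\Big)\Big[&\frac{3\varsigma}2\big(\|W_l^\top\xi_l\|-\|\xi_l\|\big)\\
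&+\frac{\mathrm i\eta}2w^\top\xi_l\Big].
\end{align*}
This function is positively homogeneous of degree one and smooth away from zero, and $g(-\xi)=\overline{g(\xi)}$. On the unit sphere, its derivatives of orders $0,\ldots,q+2$ are $O(\eta)$. So, for small $\eta$, the derivatives of order $j\le q+2$ of $F(\xi)=e^{-\|\xi\|}(e^{-g(\xi)}-1)$ are
\[
O\big(\eta\|\xi\|^{1-j}e^{-\|\xi\|/2}\big).
\]

The inverse Fourier transform $\check F$ on $\mathcal X$ is real and is $O(\eta)$. For $\|y\|\ge1$, split the integral defining $\check F(y)$ by a smooth cutoff at $\|\xi\|=1/\|y\|$. The inner part is $O(\eta\|y\|^{-q-1})$. After $q+2$ integrations by parts, the outer part is of order
\[
\eta\|y\|^{-q-2}\int_{\|\xi\|\ge1/\|y\|}\|\xi\|^{-q-1}d\xi=O(\eta\|y\|^{-q-1}).
\]
The Cauchy density with characteristic function $e^{-\|\xi\|}$ is a positive multiple of $(1+\|y\|^2)^{-(q+1)/2}$. It therefore dominates $|\check F|$ for small $\eta$, uniformly in $\omega$. Thus $e^{-\|\xi\|-g(\xi)}$ is the characteristic function of a random vector $Y\in\mathcal X$.

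For $z\in\R^d$, take $\xi$ with $\xi_l=2z/3$ and the other two blocks equal to $-z/3$. Then $\xi^\top Y=z^\top Y_l$ and $\|\xi\|=\varsigma\|z\|$, and the arguments of $\phi$ are $\frac23,\frac16,\frac16$. Hence
\[
\E e^{\mathrm iz^\top Y_l}=\exp\big(-\varsigma\|W_l^\top z\|-\mathrm i\eta w^\top z/3\big).
\]
The vectors $x^l=\eta^{-1}W_l^{-1}(Y_l+\eta w/3)$ satisfy $Wx=w$, and each has characteristic function $e^{-\varsigma\|z\|/\eta}$, whatever $\omega$ is. This is a $0$-splitting with $P^\omega(\|x\|>R)\le\kappa'/R$ for some $\kappa'$. For $\eps>0$, replace $x$ by the solution $(W_l^{-1}w/3)_l$, which has norm at most $2$, whenever $\|x\|>2\kappa'/\eps$. Each law changes by at most $\eps/2$, and (\ref{split}) follows.
\end{IEEEproof}

\subsection{Random Grouping of the Agents}
The next lemma is due to Austrin and H{\aa}stad \cite{ah}, up to the constant. Its short proof is included.

\begin{lemma}\label{lem3}
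Every set $\Omega\subset\{1,\ldots,h\}^N$ of uniform measure greater than $1-\frac14(9h)^{-t}$ supports a law under which any $t$ coordinates are independent and uniform.
\end{lemma}

\begin{IEEEproof}
Otherwise, a separating hyperplane gives a function $f$ that is a sum of functions of $t$ coordinates, has mean zero under the uniform measure, and is positive on $\Omega$. Every sum of functions of $t$ coordinates obeys the hypercontractive inequality $\E f^4\le(9h)^t(\E f^2)^2$ \cite[Ch.~10]{od}. By H\"older's inequality, $(\E|f|)^2\ge(9h)^{-t}\E f^2$. Since $f$ has mean zero, $\frac14(\E|f|)^2\le\PP(f<0)\,\E f^2$. So $\PP(f<0)\ge\frac14(9h)^{-t}$, which contradicts the size of $\Omega$.
\end{IEEEproof}

Take $h$ and $\eta$ from Lemma~\ref{lem2}, set $\bar\delta=\eta^2/(8h^2d(9h)^t)$, and let $b\in\fD_d(\delta,\bar g)$. For a grouping $\chi:\cV\to\{1,\ldots,h\}$, put
\[
W_l=hG^{-1}\textstyle\sum_{i:\chi(i)=l}b^i(b^i)^\top.
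\]
For uniform $\chi$, we have $\E W_l=I_d$ and
\begin{align*}
\E\|W_l-I_d\|_F^2&=(h-1)\textstyle\sum_i\|G^{-1}b^i(b^i)^\top\|_F^2\\
&\le h\delta\operatorname{tr}(G^{-1})\le h\delta d.
\end{align*}
By Markov's inequality, the groupings with $\max_l\|W_l-I_d\|>\eta$ have measure at most $\frac18(9h)^{-t}$. By Lemma~\ref{lem3}, $\chi$ can be drawn from the remaining groupings in such a way that its restriction to any coalition is uniform.

Given $\chi$, draw independently, for $j=1,\ldots,d$, a vector from the $(\eps/d)$-splitting of Lemma~\ref{lem2} for the instance $(W,G^{-1}\mathbf e_j)$. Let $\Xi^l\in\R^{d\times d}$ have the $l$-th blocks of these vectors as its columns, and set
\[
U^i=h\,(b^i)^\top\Xi^{\chi(i)}.
\]
Then $\sum_ib^iU^i=G\sum_lW_l\Xi^l=I_d$. Moreover, $\|U\|_F^2\le h^2\bar g\sum_l\|\Xi^l\|_F^2$, so (\ref{split}) gives (\ref{tail}).

The gains of a coalition $T$ are a function of its own $b^i$, of $\chi|_T$, and of the at most $t$ matrices $\Xi^l$ with $l\in\chi(T)$. The law of $\chi|_T$ does not depend on $b$. Given $\chi|_T$, the law of those matrices is a mixture of laws that are all within $\eps$ of one another, over all $b$ and $\chi$. Any two such mixtures are within $\eps$. This proves Theorem~\ref{thm1}.

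\section{The proof of Theorem \ref{thm2}}\label{app2}
We apply Lemma~\ref{lem1} with $h=m=N$, $t=1$ and $W=[b^1,\ldots,b^N]$. Fix $S=\{j\}$. For $i\ne j$, the vector $b^i$ is a combination of the columns other than $i$ and $j$. So the space $\{\xi:W\xi=0,\ \xi_j=0\}$ is contained in none of the hyperplanes $\xi_i=0$, $i\ne j$, and it contains a vector outside all of them. This space has constant dimension and varies continuously with $b$.

By compactness, there is $M_0\ge1$ such that, for all $b$ and $j$, this space contains a vector $\xi$ with $1/M_0\le|\xi_i|\le1$ for all $i\ne j$. We may also assume that the least-norm solution $a$ of $Wa=w$, $a_j=0$, satisfies $\|a\|\le M_0$ whenever $\|w\|\le1$.

Let $R\ge4M_0^2$, and let $Z$ have density $f_0(x)=1/(2|x|\log R)$ on $R\le|x|\le R^2$. Let $\mu_S^\omega$ be the law of $Z\xi+a$, and let $\mu_S$ be the law of $Z\sum_{i\ne j}\mathbf e_i$. Coordinate $j$ vanishes under both. Coordinate $i\ne j$ has density $f_0$ under $\mu_S$. Under $\mu_S^\omega$, it has density
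\[
f(x)=\frac1{2|x-a_i|\log R}\ \text{ on }\ |\xi_i|R\le|x-a_i|\le|\xi_i|R^2.
\]

Both densities vanish outside $R/(2M_0)\le|x|\le2R^2$ and are at most $1/(|x|\log R)$. On $2R\le|x|\le R^2/(2M_0)$, they differ by at most $M_0/(x^2\log R)$. Hence $|f-f_0|$ is bounded by a function that is independent of $\omega$ and has integral at most $(4\log(4M_0)+1)/\log R$.

Placing this function on each coordinate axis gives a measure $\rho$ satisfying (\ref{hyp}), with $\Lambda=2\sqrt NR^2$. Choose $R$ so that $4^{m+1}m\|\rho\|\le\frac12$, and then $\alpha$ so that $\Gamma^{-\alpha}=\frac12$. Lemma~\ref{lem1} gives a $0$-splitting. Independent draws for $w=\mathbf e_1,\ldots,\mathbf e_d$ form the columns of $U$. This proves Theorem~\ref{thm2}.

\section{The proof of Theorem \ref{thm3}}\label{app3}
By (\ref{alloc}), $s_{k+1}=As_k+B_0v_k$. So $s_k$ and $v_k$ are determined by $s_0$ and public data. From (\ref{ctrl}), for $k\ge D$,
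\begin{align*}
s_k-z_k&=A^D(A-LC_0)^{k-D}s_0,\\
s_{k+1}&=(A+B_0K)s_k-B_0K(s_k-z_k).
\end{align*}
Hence $s_k$ and $v_k$ decay exponentially.

Fix a coalition $T$. Condition on all gains and on the pads of all links that meet $T$. The graph on $\cV\setminus T$ is connected. Therefore the homomorphism that sends its pads to their contributions in (\ref{mask}) maps onto the group of tuples in $\mathbb K^{\cV\setminus T}$ with sum zero. Consequently $(\zeta_k^i)_{i\notin T}$ is uniform among the tuples with sum $\iota(C_0s_k)-\sum_{i\in T}\zeta_k^i$, independently for different $k$.

The inputs $U^iv_k$ and outputs $C^is_k$ of the coalition are determined by $s_0$ and its own data. So its online view can be generated from $s_0$ and $(\theta^i,U^i,V^i)_{i\in T}$ alone, and Definition~\ref{def2} gives $(t,\eps)$-privacy. The following lemma completes the proof of Theorem~\ref{thm3}.

\begin{lemma}\label{lem4}
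Suppose Assumption~\ref{as2} holds and $\Theta$ is finite. For any laws $P_\theta$ of the gains, there is a protocol with finitely many rounds and no trusted party that draws the gains exactly from $P_\theta$ and gives each agent its own. Conditionally on $\theta$ and all gains, the law of a coalition's view depends only on its own matrices and gains.
\end{lemma}

\begin{IEEEproof}
\emph{Tools.} Encode real vectors by bit sequences. Conversely, one real message can carry countably many bits. By Menger's theorem, nonadjacent agents are joined by $t+1$ internally disjoint paths. Sending one random additive share modulo two along each path gives them a private channel.

We use the following result \cite{abt}. With private channels and $N\ge2t+1$, every function of finitely many bits held by the agents, with a designated output for each agent, can be evaluated in two rounds. The evaluation is exact, and the law of a coalition's view depends only on its own inputs and outputs.

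Countably many independent evaluations can run in parallel. They can use hidden fair bits, formed as sums modulo two of random bits from all agents. They can also return a result as fresh additive shares held by more than $t$ agents, in which case a coalition learns nothing from it.

\emph{Hidden sampling.} The difficulty is that the probabilities are arbitrary real numbers. Choose disjoint committees $\mathcal C_1,\ldots,\mathcal C_{t+1}$, the first with one member and the others with $t+1$ members each. We prove the following claim by induction on $l$. For every law on $\{0,1\}^{\mathbb N}$, the agents can produce, in a number of rounds independent of the law, shares of a sample that is independent of the view of any coalition disjoint from at least one of $\mathcal C_1,\ldots,\mathcal C_l$. For $l=1$, the member of $\mathcal C_1$ draws the sample and shares it.

Assume the claim for $l$, and first consider a single coin with bias $p\in(0,1)$. Choose an integer $j_0$ with $2^{-j_0}<\min\{p,1-p\}$, and put $p_1=p$. For $j\ge1$, let $q_j$ be an unbiased random rounding of $p_j$ to an adjacent multiple of $2^{-j-j_0}$, and put $p_{j+1}=2p_j-q_j$. Then $(p_j)$ is a martingale and $|q_j-p|<2^{-j_0}$. Thus $q_j\in[0,1]$ and
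\begin{align}\label{coin}
\E q_j=p\ \text{ for each }j,\qquad\textstyle\sum_{j\ge1}2^{-j}q_j=p\ \text{ surely},
\end{align}
where the sum telescopes.

The agents use the claim for $l$ to share a sample of $(q_j)$. Using hidden fair bits, they toss a coin $f_j$ with bias $q_j$ for every $j$, and deliver it in shares to $\mathcal C_{l+1}$. That committee privately draws a common index $Z$ with $\PP(Z=j)=2^{-j}$ and keeps its shares of $f_Z$.

A coalition disjoint from $\mathcal C_{l+1}$ knows nothing about $Z$. Given its view and $(q_j)$, the bias of $f_Z$ is $p$, by the second identity in (\ref{coin}). For a coalition disjoint from an earlier committee, the view and $Z$ are jointly independent of $(q_j)$ and the hidden bits. The conditional bias is again $p$, by the first identity. In both cases $f_Z$ is independent of the view.

For a general law, produce in parallel one independent coin for each finite bit string. Its bias is the conditional probability that the next bit after that string is one. Biases zero and one need no sampling, and null strings receive bias zero. Each bit of the sample is a function of finitely many of these coins, so it can be computed in shared form. This proves the claim.

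\emph{Selection.} Every coalition is disjoint from one of the $t+1$ committees. Without using their private data, the agents can therefore share independent hidden samples of $P_\vartheta$ for all $\vartheta\in\Theta$. A last parallel evaluation gives agent $i$ each bit of its own gains in the sample with $\vartheta=\theta$. Each such bit is a function of finitely many bits, because $\Theta$ is finite.
\end{IEEEproof}

\section{The proof of Theorem \ref{thm4}}\label{app4}
Throughout, $B^i$ denotes the matrix of agent $i$ in $\theta$. Define
\[
X_i=-\operatorname{Re}\sum_{k\ge0}\lambda^{-k-1}\frac{\ell^*B^iu_k^i}{\ell^*s_0}
\]
if the series converges absolutely, and $X_i=\infty$ otherwise. This is a function of the view of agent $i$. Put $\sigma_i=\|\ell^*B^i\|/|\ell^*s_0|$ and $J_i=\sum_k\|u_k^i\|^2$. Then $\sum_i\sigma_i^2=\sigma^2$ and
\begin{align}\label{xb}
|X_i|\le\sigma\cE,\qquad X_i^2\le\frac{\sigma_i^2J_i}{|\lambda|^2-1}\le\frac J{J_\lambda},
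\end{align}
where the second chain requires $|\lambda|>1$. Under $\theta[I]$,
\[
\lambda^{-k}\ell^*s_k=\ell^*s_0+\sum_{l<k}\sum_{i\notin I}\lambda^{-l-1}\ell^*B^iu_l^i,
\]
and the left side tends to zero in probability. Therefore, almost surely under $\theta[I]$,
\begin{align}\label{one}
\textstyle\sum_{i\notin I}X_i=1\quad\text{whenever these terms are finite}.
\end{align}

\emph{Part (a).} Assume that all three expected costs are finite. By (\ref{one}), and after exchanging $I$ with its complement if necessary, $\sum_{i\notin I}\E X_i\le\frac12$ under $\theta$. Under $\theta[I]$, with expectation $\E'$, this sum equals one. For $i\notin I$, the two laws of $X_i$ are within $\eps$. The Cauchy--Schwarz inequality gives
\[
|\E X_i-\E'X_i|^2\le2\eps\,(\E X_i^2+\E'X_i^2).
\]
Sum the square roots over $i\notin I$, and use (\ref{xb}) and Cauchy--Schwarz again. This yields $\frac14\le2\eps(\E J+\E'J)/J_\lambda$, which proves (a).

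\emph{Parts (b) and (c).} Here $N\ge2$, since $\theta[\{1\}]$ is stabilized. For $R\ge0$, let
\[
q(R)=N\eps+\textstyle\sum_i\PP(|X_i|>R),
\]
with probabilities and expectations under $\theta$. Fix $R\ge1$, write $q=q(R)$, and let $\tau$ clip its argument to $[-R,R]$. Truncation is also used in \cite[Prop.~2.4]{prww}, to prove uniqueness of a constant sum.

Let $S\subset\cV$ with $|S|\le t-1$, and let $g$ be a function of $(X_i)_{i\in S}$ with $|g|\le1$. Put $a_0=\E g$ and $a_i=\E[g\,\tau(X_i)]$. By (\ref{one}), $\sum_i\tau(X_i)-1$ vanishes unless some $|X_i|>R$, and it is bounded by $2NR$. Hence
\begin{align}\label{e1}
\big|\textstyle\sum_{i\in\cV}a_i-a_0\big|\le2NRq.
\end{align}

Now take $j\notin S$ and consider $\theta[\{j\}]$. By privacy, the probability that $|X_i|>R$ for some $i\ne j$ is at most $q$. So the expectation of $g\,(\sum_{i\ne j}\tau(X_i)-1)$ is at most $2NRq$ in absolute value. Each of its $N$ terms is bounded by $R$ and is a function of the view of a coalition that avoids $j$. Returning to $\theta$ changes the expectation of each term by at most $2R\eps$. Since $2NR\eps\le2Rq\le NRq$,
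\begin{align}\label{e2}
\big|\textstyle\sum_{i\in\cV\setminus\{j\}}a_i-a_0\big|\le3NRq.
\end{align}
From (\ref{e1}) and (\ref{e2}), $|a_j|\le5NRq$ for every $j\in\cV\setminus S$. Substituting this into (\ref{e1}) gives
\begin{align}\label{key}
\big|\E\big[g\,\big(1-\textstyle\sum_{i\in S}\tau(X_i)\big)\big]\big|\le6N^2Rq.
\end{align}
With $S=\emptyset$ and $g=1$, this reads $1\le6N^2Rq$. By (\ref{xb}), $q\le N(\PP(\sigma\cE>R)+\eps)$, and (b) follows.

If $t\ge2$, take $S=\{i\}$ and $g=\operatorname{sign}(1-\tau(X_i))$ in (\ref{key}). Together with $1\le6N^2Rq$, this gives $\E\min\{|X_i|,R\}\le12N^2Rq$. Thus $Q(R)=\int_0^Rq(r)\,dr$ satisfies
\[
Q(R)=N\eps R+\textstyle\sum_i\E\min\{|X_i|,R\}\le Rq(R)/\gamma
\]
for $R\ge1$. So $(\log Q)'\ge\gamma/R$ almost everywhere on $[1,\infty)$. Since $Q(1)\ge q(1)\ge1/(6N^2)$,
\[
q(R)\ge\gamma Q(R)/R\ge\gamma R^{\gamma-1}/(6N^2),
\]
which proves (c). The versions with $\sqrt{J/J_\lambda}$ follow from the second chain in (\ref{xb}). This proves Theorem~\ref{thm4}.

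\section{The proof of Theorem \ref{thm5}}\label{app5}
Run Algorithm~\ref{alg} with the allocation of Theorem~\ref{thm1}. Then
\begin{align*}
\cE&\le\sqrt N\,\|U\|\textstyle\sum_k\|v_k\|,\\
J&\le\textstyle\sum_k\|s_k\|^2+\|U\|^2\sum_k\|v_k\|^2.
\end{align*}
The three sums are finite and deterministic, and they depend on the network only through $D$. Integrating (\ref{tail}) gives $\E\|U\|^p<\infty$ for $p<\alpha$, and $\E\|U\|^2=O(\bar g\,\eps^{1-2/\alpha})$ for $\eps>0$. This proves all the upper bounds.

For the lower bounds, let $n_0=\lceil1/\delta\rceil$ and choose two disjoint sets of $dn_0$ agents, the first of which is called $I$. In each set, and for each $j\le d$, let $n_0$ agents have $\mathbf e_j/\sqrt{n_0}$ as the first column of $b^i$. Let all other columns of all agents be zero. Together with any $c\in\fC$, this defines a system $\theta\in\Theta$ with $G=2I_d$. Switching off $I$, its complement, or any one agent leaves $G\ge I_d$. So Theorem~\ref{thm4} applies, with
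\[
J_\lambda=(|\lambda|^2-1)|\ell^*s_0|^2/(2\|\ell^*B_0\|^2).
\]
Its part (a) gives $\kappa_1=J_\lambda/16$, and its part (b) gives $\E\cE=\infty$ when $\eps=0$.

For $t\ge2$, put $\kappa=\gamma/(12N^3)$, let $\eps\le\kappa$, and take $R=(\kappa/\eps)^{1/(1-\gamma)}$. Theorem~\ref{thm4}(c) gives $\PP(J>J_\lambda R^2)\ge\eps$. Hence
\[
\E J\ge J_\lambda\eps R^2\ge J_\lambda\kappa^{2+2\gamma}\eps^{-1-2\gamma}.
\]
This proves Theorem~\ref{thm5}.

\section{The proof of Proposition \ref{pro1}}\label{app6}
In (a), $\fB$ is compact and any two directions span $\R^2$, so Theorem~\ref{thm2} applies. With $C_0=[I_2,\,0]$, the set $\fC$ is a single tuple, for which $V^i=(c^i)^\top$ is a deterministic allocation. The four-cycle satisfies Assumption~\ref{as2} with $t=1$. Theorem~\ref{thm3} now gives (a).

For (b), shrink the intervals so that no two directions are parallel, and suppose that such a strategy exists. The law of $X_i=M^{-1}\sum_ku_k^i$ depends only on $\varphi_i$. Stabilization gives $\sum_iX_ib^i=w$ almost surely, where $-w\ne0$ is the initial velocity. Taking the component normal to $b^3$ shows that
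\[
\sin(\varphi_1-\varphi_3)X_1+\sin(\varphi_2-\varphi_3)X_2
\]
is constant. Let $\tilde X_i$ be the difference of two independent copies of $X_i$. Then $|\tilde X_1|$ has the law of $r|\tilde X_2|$, where $r=|\sin(\varphi_2-\varphi_3)/\sin(\varphi_1-\varphi_3)|$.

As $\varphi_3$ varies, $r$ varies while the laws of $\tilde X_1$ and $\tilde X_2$ stay fixed. So the law of $|\tilde X_2|$ is invariant under a nontrivial dilation, which forces $\tilde X_2=0$. By symmetry, each $X_i$ is a deterministic function of $\varphi_i$. Varying one angle at a time in $\sum_iX_ib^i=w$ shows that each vector $X_ib^i$ is constant while $b^i$ rotates. All three therefore vanish, which contradicts $w\ne0$. This proves Proposition~\ref{pro1}.

The same argument with $X_i=U^i\mathbf e_1$ excludes a $(1,0)$-private allocation for three such directions. Hence $N-2$ cannot be replaced by $N-1$ in Theorem~\ref{thm2}.

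\end{document}
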